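# Calibration by a Telescoping Product

Claude

*Autonomous unpublished manuscript*

**Abstract**

A forecaster announces probabilities over a finite set of outcomes, period after period. A checking rule selects periods, and may consult the past and the current forecast but not the outcome being forecast. Sandroni, Smorodinsky and Vohra showed that, given countably many such rules, a randomizing forecaster can ensure the following on every sequence of outcomes: with probability one, his average error tends to zero along each rule that selects infinitely many periods.

We give a short, self-contained proof. The rules are merged into a single bettor. The forecaster repeatedly replaces a tentative forecast with the probabilities implied by the bets against it, and announces one of the iterates at random. The analysis consists of a telescoping product, Fatou's lemma and the inequality $\log(1+y)\ge y-y^2$ for $|y|\le 1/2$. It needs no minimax or fixed point theorem, no discretization, no regret bound, and no martingale convergence or concentration theorem.

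> "The lot causeth contentions to cease, and parteth between the mighty." Proverbs 18:18.

## 1 Introduction

Can someone who knows nothing about a process issue forecasts that survive comparison with the data? Suppose the comparison is made separately on many sets of periods: the odd periods, the periods following a given outcome, the periods in which the forecast exceeded one half, and so on. Sandroni, Smorodinsky and Vohra (2003), henceforth SSV, proved that a forecaster who randomizes can pass countably many such comparisons at once. This paper gives an elementary reason why.

Take two outcomes, $a$ and $b$, and think of the comparisons as being made by a bettor. When the forecast of $a$ is $p\in(0,1)$, the bettor stakes a fraction $F(p)$ of his fortune on $a$ and the rest on $b$, at the forecaster's odds. His fortune is multiplied by $F(p)/p$ if $a$ occurs and by $(1-F(p))/(1-p)$ if $b$ occurs. We may regard $F(p)$ as the bettor's correction of the forecast.

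A forecast with $F(p)=p$ would leave the bettor nothing to win, but there may be no such forecast. For instance, let $F(p)=2/3$ when $p<1/2$, and $F(p)=1/3$ otherwise. Suppose the forecaster starts from $1/2$ and, in his head, keeps accepting the correction.

| tentative forecast $p$ | 1/2 | 1/3 | 2/3 | 1/3 | 2/3 |
|---|---|---|---|---|---|
| correction $F(p)$ | 1/3 | 2/3 | 1/3 | 2/3 | 1/3 |
| bettor's factor if $a$ occurs | 2/3 | 2 | 1/2 | 2 | 1/2 |
| bettor's factor if $b$ occurs | 4/3 | 1/2 | 2 | 1/2 | 2 |

The forecasts never settle down. However, in each of the last two rows, the numerator of one factor is the denominator of the next. The product along a row is therefore a final probability divided by the initial probability $1/2$. It is at most 2, however long the row and whatever the function $F$. If the forecaster announces one of the first $N$ tentative forecasts at random, the expected logarithm of the bettor's fortune rises by at most $(\log 2)/N$, whichever outcome occurs.

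Taking $N=t^2$ in period $t$ makes these increments summable. It then remains to write down a bettor whose fortune tends to infinity whenever one of the comparisons fails. Section 4 does this for any finite number of outcomes and any countable collection of checking rules.

### 1.1 Related Literature

Dawid (1982) proposed calibration as a criterion for forecasts, and Oakes (1985) observed that no deterministic forecaster can guarantee it. Foster and Vohra (1998) obtained it by randomizing. Lehrer (2001) treated countably many rules that look only at outcomes, and SSV allowed the rules to look at the forecast as well. Their proof combines the minimax theorem with the approachability theory of Lehrer (2002). Perchet (2014) surveys this approach.

The closest earlier work, and the simplest route to the theorem that we know of, is that of Vovk and Shafer (2005). They use the minimax theorem to show that a randomizing forecaster can hold any given bettor in check. Vovk (2007) gives a version based on the Knaster–Kuratowski–Mazurkiewicz theorem. We take from this work the plan of defending against a single bettor. Enforcing a law of large numbers through a mixture of fixed-fraction bets goes back to Ville (1939); see Shafer and Vovk (2001, Chapter 3). Reading stakes as probabilities, and scoring them by the logarithm of wealth, is due to Kelly (1956).

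More recent proofs of calibration results isolate a linear inequality that the forecaster's lottery must satisfy in each period. Foster and Hart (2021) call this forecast hedging. They solve the inequality by the minimax theorem, and by a direct sign-change argument when there are two outcomes. Farina and Perdomo (2026b) combine a no-regret learner with a solver for the inequality, viewed as an expected variational inequality in the sense of Zhang et al. (2025). The solver can itself be a no-regret algorithm, as in Farina and Perdomo (2026a), who run $t^2$ steps of projected gradient ascent in period $t$. So replacing the minimax theorem by an inner iteration is not new. Our own iteration is a multiplicative update, of the kind Freund and Schapire (1999) used to prove the minimax theorem.

The device of drawing a random point from the orbit of a map, in place of a fixed point, is taken from Zhang et al. (2024). They use it for regret minimization, where the displacements along the orbit telescope.

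What we add is the observation that, along the orbit of the bettor's own correction map, his *logarithmic gains* telescope exactly. The linear inequality then never has to be solved, and the iteration has no step size and no regret analysis. We have not found this argument in the literature. We claim novelty only for the proof.

## 2 Definitions and Result

Let $S=\{1,\dots,n\}$, $n\ge2$, be the set of *outcomes*. A *forecast* is an element of $\Delta(S)$, the set of probability vectors on $S$. In period $t=1,2,\dots$ a forecast $f_t$ is announced and then an outcome $s_t$ is observed. (SSV denote this forecast by $f_{t-1}$.) A *path* is a sequence $s=(s_1,s_2,\dots)\in S^\infty$.

A *$t$-history* is a list $x^t=(f_1,s_1,\dots,f_t,s_t)$. Let $H$ be the set of all finite histories, including the empty history $x^0$. We write $(x,q,j)$ for the history $x$ followed by the forecast $q$ and the outcome $j$. Let $I(j)$ be the $j$-th unit vector of $\mathbb R^n$. Logarithms are natural.

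**Definition 1** A *forecasting scheme* assigns to each $x\in H$ a probability distribution over $\Delta(S)$, from which the next forecast is drawn.

A scheme and a path together determine the distribution of $(f_1,f_2,\dots)$. "Almost surely" always refers to this distribution.

**Definition 2** A *checking rule* is a function $R:H\times\Delta(S)\to\{0,1\}$. It is *active* in period $t$ if $R(x^{t-1},f_t)=1$.

**Definition 3** If $R$ has been active at least once by period $T$, its *calibration score* is the vector
$$
\rho_T(R)=\frac{\sum_{t=1}^T R(x^{t-1},f_t)\,\big(I(s_t)-f_t\big)}{\sum_{t=1}^T R(x^{t-1},f_t)} .
$$

**Definition 4** A scheme *calibrates* $R$ if, on every path, almost surely either $R$ is active only finitely often or $\rho_T(R)\to0$.

**Proposition 1** *Let $S$ be finite and let $R_1,R_2,\dots$ be any countable collection of checking rules. There is a forecasting scheme that calibrates all of them simultaneously.*

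**Proof.** See Section 4.

SSV start from countably many functions $C$, mapping finite strings of outcomes to $\{0,1\}$, and countably many sets $D\subseteq\Delta(S)$. Each pair defines the rule
$$
R(x^{t-1},q)=C(s_1,\dots,s_{t-1})\cdot\mathbf 1\{q\in D\}.
$$
There are countably many pairs, so their main result (also their Proposition 1) is a special case of the one above. The sets $D$ are arbitrary, the scores converge exactly to zero, and the active periods may have density zero.

One point of timing deserves mention. In the introduction of SSV, a rule marks a period and the forecast is compared with the *next* outcome. Definition 2 follows this convention. The displayed definitions in their May 2002 manuscript instead evaluate $C$ on a string that includes the outcome being forecast. This must be read as a slip of the index, for the following reason.

**Example 1** Let $n=2$ and, for $i=1,2$, let rule $i$ select the periods with $s_t=i$. If a scheme calibrated both rules, then $\frac1T\sum_{t\le T}f_t(s_t)$ would tend to 1 on every path, almost surely and hence in expectation. By bounded convergence, the expectation would still tend to 1 if the path were drawn by tossing a fair coin. But in that case it equals $1/2$ for every $T$.

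## 3 Discussion

We compare the proof with its predecessors and record two by-products.

### 3.1 What the Proof Replaces

A proof of Proposition 1 has to choose a lottery in each period, combine the rules, and reach an almost sure conclusion about the realized forecasts.

| | choosing the lottery | combining the rules | almost sure conclusion |
|---|---|---|---|
| SSV | finite grid and minimax theorem | approachability in infinite dimensions | Lehrer's strong law |
| Vovk and Shafer | finite grid and minimax theorem | mixture of bets | a second capital process, betting against the random draws |
| this paper | telescoping product | mixture of bets | Fatou's lemma |

The reduction of Farina and Perdomo (2026b) is also short, but it takes a no-regret learner and a solver as inputs. Its guarantee is for errors averaged over the lottery, so passing to realized forecasts along arbitrarily sparse subsequences takes a further argument.

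Two choices account for the savings here. The first is to control the expected logarithm of the fortune rather than the expected fortune. In the example of Section 1, the factors $2$ and $1/2$ average to $5/4$, so our lottery does not satisfy the linear inequality used in earlier proofs. It does not need to.

The second is to let each component of the bettor retire after a fixed number of bets. A retired component keeps its winnings, so it suffices that the total fortune have a finite *lower* limit. Fatou's lemma supplies this, and no maximal inequality is required.

### 3.2 Rates and Adaptive Outcomes

The proof gives a rate in terms of each rule's own number of active periods. On every path there is an almost surely finite random variable $L\ge1$ such that, whenever $R_k$ has been active exactly $m\ge1$ times by period $T$,
$$
\|\rho_T(R_k)\|_\infty\le (n-1)\,\frac{2\log(k^2m^2L)+1/2}{\sqrt m}.
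$$

The proof also applies verbatim when each $s_t$ is a function of $x^{t-1}$. Thus nature may know the scheme and react to all past forecasts, provided it does not see the current draw.

We make no claim of computational efficiency. Unlike the scheme of Vovk (2007), ours may randomize among forecasts that are far apart.

## 4 Proof of Main Result

### 4.1 A preliminary result

Call a function $W:H\to(0,\infty)$ *fair* if
$$
\sum_{j\in S}q(j)\,W(x,q,j)=W(x)\qquad\text{for all }x\in H,\ q\in\Delta(S).
$$
Given a fair $W$ and a history $x$, define
$$
q_0(j)=\frac1n,\qquad q_{r+1}(j)=q_r(j)\,\frac{W(x,q_r,j)}{W(x)}\qquad(j\in S).\tag{1}
$$
By induction, the entries of each $q_r$ are positive and, by fairness, sum to one. So each $q_r$ is a forecast.

**Lemma 1** *For every $N\ge1$ and every outcome $j$,*
$$
\frac1N\sum_{r=0}^{N-1}\log W(x,q_r,j)\le\log W(x)+\frac{\log n}{N}.
$$

**Proof.** By (1),
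$$
\prod_{r=0}^{N-1}\frac{W(x,q_r,j)}{W(x)}=\frac{q_N(j)}{q_0(j)}\le n .
$$
Take logarithms and divide by $N$. ∎

### 4.2 Description of the forecasting scheme

For each rule $R_k$, integer $m\ge1$ and outcome $i$, let
$$
W_{k,m,i}(x^T)=\prod_t\left(1+\frac{\mathbf 1\{s_t=i\}-f_t(i)}{2\sqrt m}\right).
$$
The product runs over the first $m$ periods $t\le T$ in which $R_k$ is active, or over all of them if there are fewer than $m$. An empty product equals 1.

Each $W_{k,m,i}$ is fair. Indeed, whether passing from $x$ to $(x,q,j)$ adds a factor depends on $x$ and $q$ but not on $j$, and an added factor has mean 1 when $j$ has distribution $q$. Put
$$
W=1+\sum_{k,m,i}\frac{W_{k,m,i}}{k^2m^2}.
$$
Every factor lies in $[1/2,3/2]$, so $0<W_{k,m,i}(x^T)\le(3/2)^T$ and the series converges at every history. Hence $W$ is fair and $W\ge1$.

**The scheme.** *In period $t$, form the sequence (1) with $x=x^{t-1}$. Draw $r$ uniformly from $\{0,\dots,t^2-1\}$, independently of earlier draws, and announce $f_t=q_r$.*

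### 4.3 Proof of Proposition 1

Fix a path $s$. The history $x^t$ is a function of the first $t$ draws and takes finitely many values, so no measurability assumption on the rules is needed. Lemma 1, with $x=x^{t-1}$, $j=s_t$ and $N=t^2$, says that
$$
E\big[\log W(x^t)\mid x^{t-1}\big]\le\log W(x^{t-1})+\frac{\log n}{t^2}.
$$
Taking expectations and summing gives $E\log W(x^T)\le\log W(x^0)+2\log n$ for every $T$. Since $\log W\ge0$, Fatou's lemma shows that, almost surely,
$$
L:=\liminf_{T\to\infty}W(x^T)<\infty .
$$

Fix a realization with $L<\infty$. Suppose $R_k$ is active at least $m$ times, and let $e_m\in\mathbb R^n$ be the sum of $I(s_t)-f_t$ over its first $m$ active periods. After the last of these periods, $W_{k,m,i}(x^T)$ is constant in $T$. It never exceeds $k^2m^2\,W(x^T)$, so the constant is at most $k^2m^2L$.

Now apply $\log(1+y)\ge y-y^2$, valid for $|y|\le1/2$, to each of its $m$ factors. Each has $y^2\le 1/(4m)$, so
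$$
\frac{e_m(i)}{2\sqrt m}-\frac14\le\log(k^2m^2L)\qquad\text{for every }i\in S.
$$
The coordinates of $e_m$ sum to zero, so this upper bound on all of them yields
$$
\left\|\frac{e_m}{m}\right\|_\infty\le(n-1)\,\frac{2\log(k^2m^2L)+1/2}{\sqrt m}.
$$
The right side tends to zero as $m\to\infty$. Finally, $\rho_T(R_k)=e_m/m$ when $m$ is the number of active periods of $R_k$ up to $T$. Hence $\rho_T(R_k)\to0$ for every $k$ such that $R_k$ is active infinitely often. ∎
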